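# A SHORT PROOF OF FINITE CONVERGENCE FOR THE FOREST ITERATION METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Qi's forest iteration method solves the transportation problem with stochastic demands by cutting, connecting and pivoting on forests. His convergence theorem says that, for continuous demand distributions, it reaches an optimal solution in finitely many steps with strictly decreasing objective values. We give a short, self-contained proof. Once the delivered amounts are eliminated, one formula for a directional derivative justifies the stopping test, connecting and pivoting together. No Kuhn-Tucker theorem, duality or tree-by-tree solution of subproblems is needed. The subproblem used in cutting can be unbounded, and the original step is then undefined; we complete the step in that case. As in the original theorem, the computations are taken to be exact.

**Key words:** stochastic transportation problem; forest; active set method; finite convergence.

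## 1. Introduction

The stochastic transportation problem asks for shipments that minimize the shipping cost plus the expected cost of surplus and shortage. It has been treated by decomposition [12], by Frank-Wolfe methods [3] [5], and by equalizing marginal costs at each source [2]. Qi [9] proposed the forest iteration method, whose iterates have cycle-free supports. His main result, Theorem 8.2 of [9], is that the method is finite when the demand distributions are continuous. Dual and generalized versions appear in [10] [11].

The argument in [9] starts from the Kuhn-Tucker conditions. It obtains multipliers by splitting a subproblem into trees and treating separately the trees with and without the dummy node. Pivoting is then justified by the nondegenerate case of the transportation simplex method, and connecting by a separate calculation. The closest recent work is that of Agazzotti, Chambolle and Royer [1], who prove finiteness of a different forest algorithm for unbalanced optimal transport. They use conjugate functions, a flow recursion on rooted trees and shifts of the dual variables. They also assume strictly convex penalties, which the present penalties need not be.

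In this paper we prove Qi's theorem from the single identity (3.1), in which the multipliers are read off from the gradient. The stopping test, connecting and pivoting correspond to three choices of a direction in that identity. The dummy column and the unused columns need no separate treatment. The proof covers every run of Qi's algorithm, and it also supplies a cutting step when his subproblem has no solution.

The ingredients are classical. The algorithm and the final count of base forests are Qi's, and the same pattern of cutting and counting occurs in the methods of Lawson and Hanson [8], von Hohenbalken [7] and Wolfe [13]. Regarding the feasible set as a product of simplices is standard [3] [5]. Comparing marginal costs within a row is the idea of [2] and, in traffic assignment, of [4]. Identity (3.1) is a reduced gradient formula, and the alternating cycle comes from the transportation simplex method [6]. Our contribution is the reduction of Qi's analysis to that identity, together with the completion of his cutting step.

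Section 2 states the problem. Section 3 proves the identity and the stopping test. Section 4 treats cutting, and Section 5 treats pivoting and connecting. The algorithm and its convergence theorem are in Section 6. Section 7 gives an example with an unbounded subproblem.

## 2. The Problem in the Shipment Variables

There are $m$ sources with supplies $a_i>0$, $n$ destinations, and a dummy destination $n+1$ for unshipped goods. The unit shipping costs are $c_{ij}$, with $c_{i,n+1}=0$. The demand $\xi_j$ at $j\le n$ has a finite mean and a **continuous** distribution function $F_j$. (In [9] the demands are bounded.) With surplus and shortage costs $q_j^+,q_j^-\ge 0$, put

$$
\phi_j(s)=E\big[\,q_j^+\max(s-\xi_j,0)+q_j^-\max(\xi_j-s,0)\,\big],\qquad s\in\mathbb R,
$$

and put $\phi_{n+1}=0$. The integrand is convex and Lipschitz in $s$. At any given $s$ it is differentiable with probability one, because $P(\xi_j=s)=0$. By bounded convergence, $\phi_j$ is convex with the continuous derivative $(q_j^++q_j^-)F_j-q_j^-$.

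For an $m\times(n+1)$ matrix $x$, let $w_j=\sum_i x_{ij}$ denote its column sums. The problem is

$$
\begin{aligned}
\min_x\quad & G(x)=\sum_{i,j}c_{ij}x_{ij}+\sum_j\phi_j(w_j)\\
\text{s.t.}\quad & \sum_j x_{ij}=a_i,\quad i=1,\dots,m,\qquad x\ge 0 .
\end{aligned}
\tag{2.1}
$$

The function $G$ is convex and continuously differentiable on the space of all such matrices. Its partial derivatives are

$$
g_{ij}=c_{ij}+\phi_j'(w_j).
$$

## 3. Base Forests and the Stopping Test

We regard a cell $(i,j)$ as an edge joining row $i$ to column $j$. A *forest* is a set of cells without cycles, and its connected parts are its *trees*. Write $\operatorname{Gr}x=\{(i,j)\mid x_{ij}\neq0\}$. If $x$ is feasible, then $\operatorname{Gr}x$ meets every row, since $a_i>0$. For a forest $f$, let

$$
A(f)=\Big\{y\ \Big|\ \sum_j y_{ij}=a_i\ \text{ for all } i,\quad y_{ij}=0\ \text{ for }(i,j)\notin f\Big\}.
$$

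Points of $A(f)$ may have negative entries.

**Definition 3.1** A feasible $x$ is a *forest point* if $f=\operatorname{Gr}x$ is a forest. If $x$ also minimizes $G$ on $A(f)$, then $x$ is a *base point* and $f$ is a *base forest*. □

These are the forest triples and base forest triples $(x,w;f)$ of [9]. We omit $w$ and $f$ because $x$ determines them.

**Theorem 3.2 (Slope Formula)** Let $x$ be a base point and $f=\operatorname{Gr}x$. In each row $i$, the derivatives $g_{ij}$ at $x$ have a common value $u_i$ on the cells of $f$. Put $r_{ij}=g_{ij}-u_i$. Then every matrix $d$ with zero row sums satisfies

$$
\nabla G(x)\cdot d=\sum_{(i,j)\notin f}r_{ij}d_{ij}. \tag{3.1}
$$

In particular, if $r\ge0$, then $x$ is optimal for (2.1).

**Proof** Moving an amount of either sign between two cells $(i,j),(i,k)\in f$ keeps us in $A(f)$, on which $x$ minimizes $G$. Hence $g_{ij}=g_{ik}$. Since $d$ has zero row sums, $\sum g_{ij}d_{ij}=\sum r_{ij}d_{ij}$. Since $r$ vanishes on $f$, this is (3.1).

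If $y$ is feasible, then $d=y-x$ has zero row sums and is nonnegative outside $f$. So when $r\ge0$, convexity and (3.1) give $G(y)\ge G(x)+\nabla G(x)\cdot d\ge G(x)$. □

**Remark 3.3** With $v_j=-\phi_j'(w_j)$ we have $r_{ij}=c_{ij}-u_i-v_j$. Thus $(u,v)$ are the multipliers in (6.8) of [9], and $r\ge0$ is the stopping test (6.9) there. □

## 4. Cutting

Let $x$ be a forest point that is not a base point, and let $f=\operatorname{Gr}x$. A *target* is a point $z\in A(f)$ with $G(z)<G(x)$ that either minimizes $G$ on $A(f)$ or has a negative entry. A *cut* replaces $x$ by

$$
x'=x+\theta(z-x),
$$

where $z$ is a target and $\theta$ is the largest number in $[0,1]$ for which $x'\ge0$. Qi's cut is the case in which $z$ is a minimizer.

**Theorem 4.1 (Cutting)** A target exists. Every cut gives a forest point $x'$ with $G(x')<G(x)$, and at most $n$ successive cuts lead to a base point.

**Proof** If $G$ has a minimizer on $A(f)$, that minimizer is a target. Otherwise, some $z\in A(f)$ has a value below the minimum of $G$ on the compact set $\{y\in A(f)\mid y\ge0\}$, which contains $x$. This $z$ has a negative entry, so it is a target.

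Since $x$ is positive on $f$, we have $\theta>0$, and convexity gives $G(x')<G(x)$. Also $\operatorname{Gr}x'\subset f$, so $x'$ is a forest point. If $z\ge0$, then $x'=z$ minimizes $G$ on $A(f)\supset A(\operatorname{Gr}x')$, so $x'$ is a base point. Otherwise $\theta<1$ and some entry on $f$ has dropped to zero.

Thus each cut reaches a base point or removes a cell. A forest on $m+n+1$ vertices has at most $m+n$ cells. A forest point with only $m$ cells has one in each row, so it is the only point of its set $A(f)$ and is a base point. Hence $n$ cuts suffice. □

## 5. Pivoting and Connecting

Let $x$ be a base point, let $f=\operatorname{Gr}x$, and let $e$ be a cell with $r_e<0$. Then $e\notin f$. Qi's two operations correspond to the following two cases.

**A. Connecting: $f\cup\{e\}$ is a forest.** Choose a cell $e'\in f$ in the row of $e$, and move an amount $\delta>0$ from $e'$ to $e$.

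**B. Pivoting: $f\cup\{e\}$ contains a cycle.** The cycle consists of $e$ and a path in one tree $t$ of $f$. Consider the block of the tableau formed by the rows and columns of $t$. Keeping the row and column sums fixed, replace $x$ on this block by a basic, that is, cycle-free, solution of minimum shipping cost.

Such a solution exists. Indeed, take an optimal solution with the fewest nonzero cells. If these contained a cycle, we could push flow around it, in a direction that does not raise the cost, until a cell vanished.

**Theorem 5.1 (Pivoting and Connecting)** Pivoting, and connecting with any sufficiently small $\delta>0$, give a forest point with value less than $G(x)$.

**Proof** In case A, let $d$ be $+1$ at $e$ and $-1$ at $e'$. In case B, let $d$ be alternately $+1$ and $-1$ around the cycle, with $+1$ at $e$. Let $d$ be zero elsewhere. In both cases $d$ has zero row sums, and its only nonzero entry outside $f$ is $d_e=1$. So (3.1) gives

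$$
\nabla G(x)\cdot d=r_e<0 .
$$

As $x$ is positive on $f$, for all small $\delta>0$ the point $x+\delta d$ is feasible and $G(x+\delta d)<G(x)$.

In case A this is the new point, and its graph lies in the forest $f\cup\{e\}$.

In case B, $d$ lies in the block and also has zero column sums. So $x+\delta d$ is a candidate in the block problem. Among these candidates $G$ differs from the shipping cost by a constant, so the new point has value at most $G(x+\delta d)$. Its graph is a forest, because the other trees of $f$ use no row or column of the block. □

## 6. Finite Convergence of Forest Iteration

**Algorithm 6.1 (Forest Iteration, after Qi)** Start from any forest point $x$. One may ship everything to the dummy column or, as in [9], take a basic optimal solution of the transportation problem with estimated column sums.

1. While $x$ is not a base point, cut.
2. If $r\ge0$, stop. Otherwise replace $x$ by a forest point of smaller value, for instance by pivoting or connecting at any cell with $r_e<0$. Return to Step 1.

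Step 2 of Algorithm 8.1 in [9] requires only that its pivots and connections produce a forest point of smaller value. Every run of that algorithm is therefore a run of Algorithm 6.1. This includes runs that make several connections at once or give priority to one of the two operations.

**Theorem 6.2 (Convergence Theorem)** Let the $F_j$ be continuous, as in Section 2. For every starting forest point and all choices in Algorithm 6.1, each step can be carried out, each move strictly decreases $G$, and the algorithm stops at an optimal solution of (2.1). The number of iterations is at most the number of base forests, and each iteration contains at most $n$ cuts.

**Proof** By Theorems 4.1 and 5.1, the steps can be carried out, every move decreases $G$, and Step 1 ends at a base point after at most $n$ cuts. The value of a base point with graph $f$ is $\min_{A(f)}G$, which depends only on $f$. Hence no base forest occurs twice at the start of Step 2. There are finitely many forests, so the algorithm stops. It stops with $r\ge0$, and then $x$ is optimal by Theorem 3.2. □

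**Remark 6.3** The proof does not depend on how a target is computed, and the tree-by-tree calculation of [9] can still be used. To make sure that its subproblem is solvable, put $a=\sum_i a_i$ and add $\operatorname{dist}(s,[0,a])^2$ to $\phi_j(s)$ for each $j\le n$. This changes neither $G$ nor its gradient on the feasible set. It also preserves convexity and continuous differentiability, which are the only properties of $\phi_j$ used above.

The modified $G$ attains its minimum on every nonempty $A(f)$. To see this, note that a matrix supported on a forest, with zero row and column sums, is zero, as one finds by removing leaves. So a point of $A(f)$ is an affine function of its column sums $w_1,\dots,w_n$. The shipping cost is then affine in these sums, the original penalties are nonnegative, and the added terms grow quadratically. □

## 7. A Numerical Example

The following example shows why Section 4 allows targets that are not minimizers. Take $m=n=1$, $a_1=1$, $c_{11}=2$ and $q_1^+=q_1^-=1$, with $\xi_1$ uniform on $[0,1]$. For $x=(s,1-s)$,

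$$
G(x)=\begin{cases}s+\tfrac12, & s\le0,\\[2pt] s^2+s+\tfrac12, & 0\le s\le1.\end{cases}
$$

Start at the mean demand $s=\tfrac12$, as suggested in [9]. The forest $f$ contains both cells, and $G$ is unbounded below on $A(f)$. The minimizer called for in Theorem 6.1 of [9] therefore does not exist.

The point $z=(-1,2)$ is a target. Cutting gives $\theta=\tfrac13$ and the base point $(0,1)$, and $G$ falls from $\tfrac54$ to $\tfrac12$. There $u_1=0$ and $r_{11}=2+\phi_1'(0)=1$, so the algorithm stops at the optimum.

## References

[1] G. Agazzotti, A. Chambolle and C.W. Royer, "A network simplex framework for discrete unbalanced optimal transport", arXiv:2610.13847 (2026).

[2] M. Anholcer, "Algorithm for the stochastic generalized transportation problem", *Operations Research and Decisions* 22, no. 4 (2012) 9-20.

[3] L. Cooper and L.J. LeBlanc, "Stochastic transportation problems and other network related convex problems", *Naval Research Logistics Quarterly* 24 (1977) 327-336.

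[4] S.C. Dafermos and F.T. Sparrow, "The traffic assignment problem for a general network", *Journal of Research of the National Bureau of Standards* 73B (1969) 91-118.

[5] M. Daneva, T. Larsson, M. Patriksson and C. Rydergren, "A comparison of feasible direction methods for the stochastic transportation problem", *Computational Optimization and Applications* 46 (2010) 451-466.

[6] G.B. Dantzig, *Linear programming and extensions* (Princeton University Press, Princeton, NJ, 1963).

[7] B. von Hohenbalken, "A finite algorithm to maximize certain pseudoconcave functions on polytopes", *Mathematical Programming* 9 (1975) 189-206.

[8] C.L. Lawson and R.J. Hanson, *Solving least squares problems* (Prentice-Hall, Englewood Cliffs, NJ, 1974).

[9] L. Qi, "Forest iteration method for stochastic transportation problem", Technical Report 522, Computer Sciences Department, University of Wisconsin-Madison (1983); published in *Mathematical Programming Study* 25 (1985) 142-163. All numbering and comments above refer to the report.

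[10] L. Qi, "The dual forest iteration method for the stochastic transportation problem", Working Paper WP-84-059, IIASA (Laxenburg, 1984).

[11] L. Qi, "The A-forest iteration method for the stochastic generalized transportation problem", *Mathematics of Operations Research* 12 (1987) 1-21.

[12] A.C. Williams, "A stochastic transportation problem", *Operations Research* 11 (1963) 759-770.

[13] P. Wolfe, "Finding the nearest point in a polytope", *Mathematical Programming* 11 (1976) 128-149.
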